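# Computational Completeness of Listwise Losses - Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much computational power a learner gives up by committing to one surrogate loss for ranking. We work in the statistical query model. Lists have a fixed length, and their objects are independent and ordered by a bounded score plus Gumbel or Gaussian noise.

We prove that the likelihood loss of ListMLE, on three or more objects, is *complete*. For every object distribution and every class of scores, any algorithm that queries the numerical ratings behind the lists with tolerance $\tau$ can be simulated from values of this one loss and from unlabeled averages. The tolerance stays polynomial, and the numbers of queries and of candidate outputs grow by a factor $\exp(O(\log^3(1/\tau)))$. For three objects and Gumbel noise, this exponent is optimal up to a constant factor.

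On three objects we classify all losses: one finite difference decides whether a loss is complete or is exponentially weaker than ListMLE on some family of problems. Pairwise losses, top-1 ListNet, and RankCosine with an affine mapping function are exponentially weaker at every fixed length. Finally, when the objects of a list share a context, no fixed length suffices.

## 1. Introduction

A ranking function is usually trained through a surrogate loss, and the training procedure sees the labels only through the values and derivatives of that loss. The choice of loss may therefore determine which ranking problems can be solved efficiently.

Xia et al. (2008) compared listwise losses by consistency, soundness, smoothness and convexity, and cost of evaluation. On these grounds they proposed the likelihood loss and the method ListMLE. Their criteria do not measure how hard it is to find a good scoring function through a loss, and they leave two questions open. Can a listwise loss do something that no pairwise loss can? Could another loss, a longer list, or richer feedback do much more than ListMLE?

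We answer both questions in the statistical query model. The data follow the process of the synthetic experiment of Xia et al.: objects are drawn independently and sorted by noisy ratings. We allow any object distribution and any bounded score, with Gumbel or Gaussian noise.

First, we define a further property of a loss, *completeness*. A loss is complete if its values can replace the ratings themselves, at quasi-polynomial cost, in every statistical query algorithm.

Second, we give a sufficient condition for completeness at every fixed list length $n\ge3$. For $n=3$ it is also necessary, and each loss that violates it is exponentially weaker than ListMLE on some family of problems. We apply the condition to the likelihood, cosine, and cross entropy losses.

Third, we determine the overhead of ListMLE on three objects under Gumbel noise. It is $\exp(\Theta(\log^3(1/\tau)))$ at tolerance $\tau$.

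Finally, we show that independence cannot be dropped. If the objects of a list share a context, then for every $k\ge 2$ there are problems on which ListMLE with $k+1$ objects is exponentially stronger than all statistical query algorithms with $k$ objects.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 proves the main theorem and treats the individual losses. Section 5 contains the last two results, and Section 6 concludes.

## 2. Related Work

ListNet (Cao et al., 2007) and RankCosine (Qin et al., 2008) preceded ListMLE, which has top-$k$ and position-weighted versions (Xia et al., 2009; Lan et al., 2014). Much of the later theory concerns consistency (Duchi et al., 2010; Calauzènes et al., 2012). Lists and pairs have also been compared statistically. For bounded Plackett-Luce scores and random lists, breaking lists into pairs is nearly minimax optimal (Hajek et al., 2014). For correlated probit models, choices among three objects identify parameters that pairs do not (Cherapanamjeri et al., 2025). In our model pairs always identify the scores up to a shift, so the separations are computational.

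Statistical queries are due to Kearns (1998). The closest earlier results concern ordinary labels. Feldman (2009) studied how the loss affects the power of evolvability. Joshi et al. (2024) defined gradient queries for a given loss, and showed for sparse functions that the $\ell_1$ loss matches general statistical queries while the squared loss need not. There the loss receives the label. Here the ratings are never observed, and the class of scores is arbitrary.

We borrow several ideas. Lehmann (1951) expressed a squared distance between distribution functions through ranks. Hàn et al. (2020) proved that subsequences of length three, but not two, force a word to be quasi-random, and Lemma 5 is an identity of this kind. Our simulator answers most queries from a few earlier ones, as in Roth and Roughgarden (2010). Its analysis uses the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011). The lower bounds use the orthogonality of parities (Blum et al., 1994). Section 5.2 also uses moment matching for mixtures (cf. Rabani et al., 2014).

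## 3. Listwise Approach

A *problem* consists of a distribution $D$ on a space $X$ of objects and a score $s:X\to[-B,B]$. An object $x\sim D$ has the *rating* $U=s(x)+\xi$. The noise $\xi$ is independent of $x$ and has a known distribution function $N$, either standard Gumbel or standard Gaussian. A list consists of $n$ independent objects, written $x_{(1)},\dots,x_{(n)}$ in decreasing order of rating. Gumbel noise gives the Plackett-Luce model (Yellott, 1977).

The *accuracy* of a ranker is the probability that it predicts the entire permutation, that is, one minus its expected $0$-$1$ loss. Both noise densities are strictly log-concave. Hence exchanging two objects that are strictly out of order by score makes a permutation strictly more probable. The most probable permutations are therefore exactly those that sort $s$.

A *loss* is a function $\phi(g_1,\dots,g_n)$, where $g_i=g(x_{(i)})$ and $g$ is a scoring function. We fix $n$, $\phi$ and $B\ge2$. Constants may depend on these, but never on $X$, $D$ or $s$.

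A *query* is a bounded function $\Psi$ of the data. A valid answer at tolerance $\tau$ is any number within $\tau\sup|\Psi|$ of $E\Psi$. We use two kinds.

- A *rating query* is any function of $(x,U)$.
- A *$\phi$-query* is the loss of a scoring function chosen by the learner, the derivative of that loss in a parameter of the scoring function, or a function of one unlabeled object.

Functions of an object may toss coins, independently for each object.

An algorithm may return a shortlist of $L$ rankers. A validation set of $O(\log(2L)/\varepsilon^2)$ lists then selects one within $\varepsilon$ of the best. An algorithm *$\varepsilon$-learns* a family of problems if, for each problem and all valid answers, with probability at least $1/2$ its shortlist contains a ranker within $\varepsilon$ of the Bayes accuracy. If it makes $T$ queries at tolerance $\tau$, its *cost* is $T/\tau^2+L$.

Rating queries are a demanding benchmark, because they simulate losses on lists of any length $k$. Suppose that $g$ takes $M$ values. Cut the line into $\mathrm{poly}(k/\tau)$ intervals, each containing $U$ with probability $O(\tau/k^2)$. Estimate the joint law of $g(x)$ and the interval of $U$ to total variation $O(\tau/k)$. This determines the law of $(g_1,\dots,g_k)$ to total variation $O(\tau)$, at cost $\mathrm{poly}(k,M,1/\tau)$. Lipschitz losses of bounded scores reduce to this case by rounding.

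The model has two limitations. Our upper bounds choose the scoring functions to be evaluated, so they do not describe gradient descent on a fixed architecture. Our lower bounds cover any architecture and any optimizer that works with approximate expected losses and gradients. They do not cover methods that exploit individual examples or very precise minibatch gradients (cf. Abbe et al., 2021).

## 4. Theoretical Analysis

### 4.1. Properties of Loss Function

**Definition 1.** *A loss $\phi$ is complete if there is a constant $C$ with the following property. Let $\mathcal A$ be any algorithm that makes $T$ adaptive rating queries at tolerance $\tau\le1/2$, and put $L=\exp(C\log^3(1/\tau))$. Then some algorithm makes at most $TL$ $\phi$-queries at tolerance $\tau^C$ and returns at most $L$ outputs. On every problem, one of these is an output of $\mathcal A$ under valid answers.*

Fix scores $a,b,c$. For $i<j$, let $\phi_{ij}(t,t')$ be the loss with $t$ in position $i$, $t'$ in position $j$, and $c$ elsewhere. Define

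$$\alpha_{ij}=\phi_{ij}(a,a)-\phi_{ij}(a,b)-\phi_{ij}(b,a)+\phi_{ij}(b,b),$$

$$\gamma_p=\alpha_{p,p+1}+\alpha_{p+1,p+2}-2\alpha_{p,p+2}\qquad(1\le p\le n-2).$$

**Definition 2.** *A loss is middle sensitive if, for some $a,b,c$, the following hold.*

1. *There are numbers $\beta_i,\beta'_j$ with $\alpha_{ij}=\beta_i+\beta'_j$ for all $i<j$.*
2. *The $\gamma_p$ are not all zero, and no two have opposite signs.*

For $n=3$ the first condition always holds, and the definition says that $\gamma_1\ne0$ for some $a,b,c$. In words, the interaction between two scores depends on whether the third object lies between them.

**Definition 3.** *A loss is decomposable if it has the form $\sum_i\phi_i(g_i)+\sum_{i<j}\phi'(g_i,g_j;\{g\})$, where $\{g\}$ is the multiset of all $n$ scores.*

This includes regression on positions and every pairwise loss. It also allows pair weights that depend on the predicted scores of the whole list.

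**Theorem 4.** *Fix $n\ge3$ in the model of Section 3.*

*(a) Every middle sensitive loss is complete.*

*(b) There are $\varepsilon>0$ and, for each $d$, a family of problems with one known distribution on $O(d)$-bit objects, such that:*

- *$d$ rating queries at tolerance $\Omega(1/d)$ determine $s$;*
- *for each middle sensitive $\phi$, $O(d)$ $\phi$-queries at tolerance $\Omega(1/d^2)$ leave at most two candidates for $s$;*
- *if $\phi$ is decomposable, or if $n=3$ and $\phi$ is not middle sensitive, then $\varepsilon$-learning by $\phi$-queries has cost $\Omega(2^d)$.*

*(c) No decomposable loss is complete. A loss on three objects is complete if and only if it is middle sensitive.*

Part (c) follows from the other two, since a complete loss would learn the family in (b) at cost $\exp(O(\log^3d))$.

### 4.2. Completeness

Let $F$ be the distribution function of $U$, so that the *quantile* $F(U)$ is uniform on $(0,1)$. For $f:X\to[-1,1]$, define the *profile*

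$$h_f(u)=\mathrm{Cov}\big(f(x),\mathbf 1\{F(U)\le u\}\big).$$

It is linear in $f$, bounded by $1$, $2$-Lipschitz in $u$, and zero at $u=0$ and $u=1$.

The proof of part (a) has three ingredients. The loss reveals inner products of profiles. All profiles lie near a space of logarithmic dimension, so guessing a few determines the rest. Finally, profiles answer rating queries.

**Lemma 5.** *Let $Ef=0$ and $f_i=f(x_{(i)})$. Then $\sum_{i<j}Ef_if_j=0$. For $1\le p\le n-2$,*

$$\sum_{p<i<j}Ef_if_j=\sum_{i<j\le p+1}Ef_if_j=\int_0^1h_f^2\,w_p\,du,$$

*where $w_p(u)=\binom n2(n-2)\binom{n-3}{p-1}(1-u)^{p-1}u^{n-2-p}$.*

*Proof.* The sum over all pairs does not depend on the ranking, so it has mean zero by independence.

For the first displayed sum, choose the two objects of the pair and a third object to occupy position $p$. There are $\binom n2(n-2)$ choices. Condition on the quantile $u$ of the third object. Both members of the pair must lie below it, which contributes $h_f(u)^2$. Exactly $p-1$ of the remaining objects must lie above it, which gives the rest of $w_p$.

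For the second sum, let the third object occupy position $p+2$. The pair lies above it and contributes $(-h_f(u))^2$. Again exactly $p-1$ other objects lie above it. ∎

Let $\phi$ be middle sensitive. Write

$$\beta_i=\beta_1+\sum_{p<i}(\beta_{p+1}-\beta_p),\qquad \beta'_j=\beta'_n-\sum_{p=j-1}^{n-2}(\beta'_{p+2}-\beta'_{p+1}).$$

Since $\gamma_p=(\beta_{p+1}-\beta_p)-(\beta'_{p+2}-\beta'_{p+1})$, Lemma 5 gives, for $Ef=0$,

$$\sum_{i<j}\alpha_{ij}Ef_if_j=\int_0^1h_f^2\sum_p\gamma_pw_p\,du.\tag{1}$$

By Definition 2, some constant multiple $w$ of $\sum_p\gamma_pw_p$ satisfies

$$c_0\min(u,1-u)^{n-3}\le w(u)\le1\tag{2}$$

with $c_0>0$. From now on in Section 4, norms and inner products of profiles are those of $L^2(w\,du)$.

**Lemma 6.** *For $|f|,|f'|\le1$, a constant number of $\phi$-queries at tolerance $\eta$ determine $\langle h_f,h_{f'}\rangle$ within $O(\eta)$.*

*Proof.* For $q\in[0,1]$ and $t\in[-1,1]$, let $g(x)$ equal $a$, $b$, $c$ with probabilities

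$$q\,\frac{1+tf(x)}2,\qquad q\,\frac{1-tf(x)}2,\qquad 1-q.$$

The expected loss is a polynomial of degree at most $n$ in each of $q$ and $t$. Its coefficient of $q^2t^2$ is $\frac14\sum_{i<j}\alpha_{ij}Ef_if_j$. Interpolation on a fixed grid recovers this coefficient within $O(\eta)$.

Obtain an estimate $\hat\mu\in[-1,1]$ of $Ef$ by an unlabeled query, and apply this procedure to $(f-\hat\mu)/2$. That function is uniformly within $\eta/2$ of $(f-Ef)/2$, whose profile is $h_f/2$. Thus (1) gives $\|h_f\|^2$ within $O(\eta)$. Finally,

$$\langle h_f,h_{f'}\rangle=\|h_{(f+f')/2}\|^2-\|h_{(f-f')/2}\|^2.\qquad∎$$

**Lemma 7.** *For $0<\rho\le1/2$ there is a set $\mathcal G$ of functions on $\mathbb R$, independent of the problem, with the following properties. It has $\exp(O(\log^2(1/\rho)))$ elements and spans a space of dimension at most $r=O(\log(1/\rho))$. The function $F$, and each $h_f\circ F$ with $|f|\le1$, is uniformly within $\rho$ of an element of $\mathcal G$.*

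*Proof.* For both noise laws, $N$ is entire and bounded by $2$ on the strip $|\mathrm{Im}\,z|\le1$. Cauchy's estimate gives $|N^{(k)}(t)|/k!\le2$ for real $t$. If $z(x)$ is an integer nearest to $s(x)$, then

$$\Big|N(t-s(x))-\sum_{k<k_0}(z(x)-s(x))^k\,\frac{N^{(k)}(t-z(x))}{k!}\Big|\le4\cdot2^{-k_0}.$$

Choose $k_0=O(\log(1/\rho))$ so that the right side is at most $\rho/2$. We have

$$F(t)=E\,N(t-s(x)),\qquad h_f(F(t))=\mathrm{Cov}\big(f(x),N(t-s(x))\big).$$

Each is therefore within $\rho/2$ of a combination of the $r=O(k_0)$ functions $N^{(k)}(t-z)/k!$, where $k<k_0$ and $z$ is an integer with $|z|\le B+1$. The coefficients lie in $[-1,1]$. Rounding them to multiples of $\rho/(2r)$ adds an error of at most $\rho/2$. Let $\mathcal G$ consist of all the rounded combinations. ∎

Algorithm 1 answers an adaptive sequence of requests for profiles. To *guess* is to split the computation into one branch for each element of $\mathcal G$. A guess is *correct* if it is uniformly within $\rho$ of its target.

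> **Algorithm 1: Profile simulation**
>
> **Parameters:** $\rho$ and $K=\rho^{-2/n}$.
>
> Guess $F$. Maintain a dictionary $f_1,\dots,f_m$, initially empty, with guesses $\hat h_i$ for $h_{f_i}\circ F$.
>
> **On a request $f$:**
>
> 1. Use Lemma 6 to find a symmetric estimate of the Gram matrix of $h_{f_1},\dots,h_{f_m},h_f$, within $\rho^2/2$ in operator norm.
> 2. For $v\in\mathbb R^m$, let $J(v)=\|h_f-\sum_iv_ih_{f_i}\|^2+\rho^2(1+|v|^2)$. Let $\hat J$ be the same expression computed from the estimated matrix, and let $\hat v$ minimize $\hat J$.
> 3. If $\hat J(\hat v)\le K\rho^2$, return $\sum_i\hat v_i\hat h_i$.
> 4. Otherwise add $f$ to the dictionary, guess $h_f\circ F$, and return the guess.

**Lemma 8.** *Let $\rho$ be sufficiently small. On every branch, the dictionary has fewer than $2nr$ elements. On a branch whose guesses are correct, every answer is uniformly within $O(\sqrt r\,\rho^{1/n})$ of $h_f\circ F$.*

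*Proof.* Step 1 ensures that $|\hat J-J|\le J/2$.

*Size.* Let $G$ be the true Gram matrix of the dictionary. By the Schur complement formula, adding $f$ multiplies $\det(I+G/\rho^2)$ by $\min J/\rho^2$. In Step 4 this factor is at least $2K/3$.

By Lemma 7 and $w\le1$, all profiles are within $\rho$ of one space of dimension at most $r$. Hence the eigenvalues of $G$ after the first $r$ sum to at most $m\rho^2$. Every eigenvalue is at most $m$. It follows that

$$(2K/3)^m\le\det(I+G/\rho^2)\le(1+m/\rho^2)^r\,e^m.$$

At $m=2nr$ this reads $(2/(3e))^{2n}\rho^{-4}\le1+2nr\rho^{-2}$, which is false for small $\rho$.

*Accuracy.* Only Step 3 needs an argument. There $J(\hat v)\le2K\rho^2$, so $|\hat v|_1=O(\sqrt{rK})$. The residual $R=h_f-\sum_i\hat v_ih_{f_i}$ satisfies $\|R\|^2\le2K\rho^2$. It vanishes at $0$ and $1$, and it is $L_0$-Lipschitz with $L_0=O(\sqrt{rK})$.

Let $S=|R(u_0)|$ be its largest absolute value. Then $u_0$ is at least $S/L_0$ from both endpoints. Within distance $S/(2L_0)$ of $u_0$, we have $|R|\ge S/2$ and $\min(u,1-u)\ge S/(2L_0)$. By (2), $\|R\|^2=\Omega(S^n/L_0^{n-2})$. Therefore

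$$S^n=O\big(r^{n/2}K^{n/2}\rho^2\big)=O(r^{n/2}\rho).$$

The guesses add an error of at most $\rho|\hat v|_1=O(\sqrt r\,\rho^{1-1/n})$. ∎

*Proof of Theorem 4(a).* Run $\mathcal A$, and consider a rating query with $\sup|\Psi|=1$. Choose a window of length $O(\log(1/\tau))$ that contains $U$ with probability at least $1-\tau/4$. Cut it into $O(\tau^{-1}\log(1/\tau))$ intervals of length at most $\tau/4$.

For each interval $I$, let $f_I(x)$ be $\Psi(x,\cdot)$ evaluated at a uniformly random point of $I$. Given $x$, replacing $\Psi$ by $f_I$ on $I$ changes the expectation by at most $|I|$ times the oscillation on $I$ of the density of $U$. Both noise densities have total variation less than $1$. Hence

$$\Big|E\Psi-\sum_IE\big[f_I(x)\mathbf 1\{U\in I\}\big]\Big|\le\tau/2.$$

Each summand is a difference of two values of

$$E\big[f(x)\mathbf 1\{U\le t\}\big]=h_f(F(t))+F(t)\,Ef.$$

Estimate these by Algorithm 1 and unlabeled queries, keeping the same dictionary throughout the run. Take $\rho$ to be a sufficiently large constant power of $\tau$. By Lemma 8, a branch with correct guesses answers every query within $\tau$. By Lemma 7, such a branch exists.

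Each branch makes at most $2nr$ guesses, however large $T$ is. So there are at most

$$|\mathcal G|^{2nr}=\exp(O(\log^3(1/\tau)))$$

branches. Stop any branch on which $\mathcal A$ exceeds $T$ queries. Each branch then uses $T\tau^{-O(1)}$ $\phi$-queries at tolerance $\Omega(\rho^2/r)$. Return the outputs of all branches. ∎

The simulation needs only $\mathrm{poly}(T,1/\tau)$ training lists. Indeed, only one branch with correct guesses has to receive valid answers, so all branches can share one fresh batch for their $i$-th query.

### 4.3. Incompleteness

We first give a lemma that serves all three lower bounds of this paper.

A *keyed family* is indexed by the nonzero vectors $\theta\in\mathbb F_2^d$. An unranked list is described by a variable $z$, with a fixed law, and by independent uniform vectors $A_1,\dots,A_p\in\mathbb F_2^d$, independent of $z$. The permutation $y$ has law $P_\theta(y\mid z,H)$, where $H=(\langle\theta,A_i\rangle)_{i\le p}$ is the vector of *hidden bits*. These bits are uniform.

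The *masked law* draws $y$ from the average of $P_\theta(y\mid z,H)$ over $H$. Write $E_\theta$ and $\bar E_\theta$ for expectations under the true and masked laws.

**Lemma 9.** *Suppose that a keyed family satisfies two conditions.*

1. *For every permitted query with $\sup|\Psi|=1$, the mean $\bar E_\theta\Psi$ is within $\tau/2$ of a number that does not depend on $\theta$.*
2. *For every $\theta$, the true Bayes accuracy exceeds the masked Bayes accuracy by at least $2\varepsilon$.*

*Then $\varepsilon$-learning it with $T$ permitted queries at tolerance $\tau$, and a shortlist of size $L$, requires*

$$4T/\tau^2+L/\varepsilon^2\ge(2^d-1)/(2\,n!).$$

*Proof.* For nonempty $I\subseteq[p]$, put $\chi_{\theta,I}(A)=(-1)^{\sum_{i\in I}\langle\theta,A_i\rangle}$. These functions are orthonormal as $(\theta,I)$ varies. Fourier expansion in $H$ gives

$$E_\theta\Psi-\bar E_\theta\Psi=E_z\sum_y\sum_{I\ne\emptyset}\hat P_\theta(y,z,I)\,\langle\Psi(z,\cdot,y),\chi_{\theta,I}\rangle.$$

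By Parseval's identity, $\sum_{y,I}\hat P_\theta(y,z,I)^2\le E_H\sum_yP_\theta(y\mid z,H)^2\le1$. The inequalities of Cauchy-Schwarz and Bessel now give, for $|\Psi|\le1$,

$$\sum_\theta(E_\theta\Psi-\bar E_\theta\Psi)^2\le n!.\tag{3}$$

Let the oracle return the number from condition 1 whenever it is a valid answer. Fix the algorithm's coins, and consider the run that receives these numbers throughout. By (3), some answer in this run is invalid for at most $4Tn!/\tau^2$ keys.

If a ranker on the resulting shortlist is within $\varepsilon$ of optimal for $\theta$, then its true accuracy exceeds its masked accuracy by at least $\varepsilon$. By (3), this happens for at most $n!/\varepsilon^2$ keys per ranker. Averaging over coins and keys proves the bound. ∎

In each application, the means that verify condition 1 are computed with the coins of the scoring function held fixed. They are then finite sums, so the conclusion passes from losses to their derivatives. Unlabeled queries satisfy condition 1 automatically.

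*Proof of Theorem 4(b).*

*Two balanced score distributions.* Fix $M=2^\ell\ge n$. For $v\in\mathbb R^M$ with $|v|=1/(3M)$, and for $\sigma=\pm1$, let $\nu_\sigma$ be uniform on the points $i/M+\sigma v_i$, $i\in[M]$. Give $n$ objects independent uniform signs, draw their scores from the corresponding $\nu_\sigma$, and rank them by rating.

The map $v\mapsto(E\sigma_{(1)},\dots,E\sigma_{(n-1)})$ is continuous and odd. By the Borsuk-Ulam theorem, a continuous odd map from the sphere $S^{M-1}$ to $\mathbb R^{n-1}$ has a zero when $M\ge n$. Fix such a zero $v$. The signs have total mean zero, so $E\sigma_{(n)}=0$ as well. We obtain two properties.

- The position of an object is independent of its sign.
- Given all the signs, any object beats any other with probability $1/2$.

To see the second, note that by the first an object of either sign beats an object of random sign with probability $1/2$. By symmetry it also beats an object of its own sign with probability $1/2$.

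Since $v\ne0$, we have $\nu_+\ne\nu_-$. The characteristic function of the noise has no zeros, so the two rating distribution functions $F_+$ and $F_-$ differ at some point $t_0$.

*The family.* An object is a uniform tuple $x=(j,\kappa,A_1,\dots,A_\ell)$, with $j\in[d]$, $\kappa=\pm1$ and $A_i\in\mathbb F_2^d$. Its sign is $\sigma(x)=\kappa(-1)^{\theta_j}$. Its $\ell$ hidden bits encode an index $i\in[M]$, and its score is $i/M+\sigma(x)v_i$. Under the masked law, the scores are drawn afresh from $\nu_\sigma$.

Neither the true nor the masked Bayes accuracy depends on $d$ or $\theta$. The former is strictly larger, because for any signs a suitable choice of distinct indices makes any given permutation the unique mode. This gives condition 2 with a constant $\varepsilon>0$.

*Upper bounds.* Let $f_j(x)=\kappa\mathbf 1\{j(x)=j\}$. Then

$$E\big[f_j(x)\mathbf 1\{U\le t\}\big]=(-1)^{\theta_j}\,\frac{F_+(t)-F_-(t)}{2d}.$$

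Taking $t=t_0$ gives the rating algorithm. The identity also shows that $h_{f_j}=(-1)^{\theta_j}h/d$ for a fixed nonzero function $h$. By Lemma 6, a middle sensitive loss reveals the signs of all $\langle h_{f_1},h_{f_j}\rangle$ at tolerance $\Omega(1/d^2)$. These determine $\theta$ up to complementation.

*Decomposable losses.* The two properties above show that the masked mean of each term in Definition 3 is independent of $\theta$. Lemma 9 applies.

*Losses on three objects.* Let $n=3$. The ranked signs have mean zero. So does their product, which is a product of three independent signs. By Lemma 5, their pair moments for positions $12$, $23$ and $13$ are $\zeta$, $\zeta$ and $-2\zeta$, for some $\zeta$. Given the signs, the masked probability of a permutation is therefore

$$\tfrac16\Big[1+\zeta\big(\sigma_{(1)}\sigma_{(2)}+\sigma_{(2)}\sigma_{(3)}-2\sigma_{(1)}\sigma_{(3)}\big)\Big].$$

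Define

$$\Delta(a,b;c)=\phi(a,b,c)+\phi(b,a,c)+\phi(c,a,b)+\phi(c,b,a)-2\phi(a,c,b)-2\phi(b,c,a).$$

The masked expected loss is the expected loss under a uniform permutation, plus three terms of the form

$$\tfrac\zeta6\,E\big[\sigma(x)\sigma(x')\,\Delta(g(x),g(x');g(x''))\big],\tag{4}$$

with $x,x',x''$ independent. Direct expansion gives

$$\Delta(a,a;c)+\Delta(b,b;c)-2\Delta(a,b;c)=2\gamma_1.$$

If $\phi$ is not middle sensitive, the right side is always zero. Then $\Delta$ in (4) is the sum of a function that omits $x$ and a function that omits $x'$. Since $E\sigma=0$, the term (4) vanishes. Lemma 9 applies again. ∎

### 4.4. Case Studies

Let $\psi_1>\dots>\psi_n$ be the values that the mapping function of RankCosine or ListNet assigns to the positions.

#### 4.4.1. Likelihood Loss

For weights $\omega_k\ge0$, consider

$$\phi=\sum_{k=1}^{n-1}\omega_k\Big(\log\sum_{l\ge k}e^{g_l}-g_k\Big).$$

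ListMLE has all weights equal to $1$. Other weights give its top-$k$ and position-aware versions.

**Proposition 10.** *For $n\ge3$, this loss is complete if and only if $\omega_k>0$ for some $k\ge2$. In particular, ListMLE and its top-2 version are complete, while its top-1 version is not.*

*Proof.* Take $a=\log2$ and $b=c=0$. Term $k$ contributes to $\alpha_{ij}$ only if $k\le i$, and it then contributes $\omega_k\log(1-(n-k+2)^{-2})$. Thus $\alpha_{ij}$ depends only on $i$, and

$$\gamma_p=\omega_{p+1}\log\big(1-(n-p+1)^{-2}\big)\le0.$$

If a weight after the first is positive, the loss is middle sensitive. Otherwise it is decomposable. ∎

#### 4.4.2. Cosine Loss

The cosine loss is $\frac12\big(1-\sum_i\psi_ig_i/(|\psi||g|)\big)$, taken to be $1/2$ at $g=0$.

**Proposition 11.** *Let $n\ge3$, and let $\psi$ be a convex or concave sequence. The cosine loss is complete if and only if $\psi$ is not affine in the position.*

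*Proof.* Take $a=2$ and $b=c=1$. Then $\alpha_{ij}=C_0+C_1(\psi_i+\psi_j)$, where $C_0$ does not depend on $i,j$ and

$$C_1=\frac{(n+3)^{-1/2}-(n+6)^{-1/2}}{2|\psi|}>0.$$

Hence $\gamma_p=C_1(2\psi_{p+1}-\psi_p-\psi_{p+2})$, and the loss is middle sensitive unless $\psi$ is affine. If $\psi$ is affine, the identity $\sum_i ig_i=\sum_ig_i+\sum_{i<j}g_j$ shows that the loss is decomposable. ∎

This covers all five mapping functions tried by Xia et al. (2008).

#### 4.4.3. Cross Entropy Loss

The cross entropy loss is the Kullback-Leibler divergence $D_{\mathrm{KL}}(P_\psi\|P_g)$ between the Plackett-Luce laws with scores $\psi$ and $g$. Its top-1 version compares only the laws of the first object.

**Proposition 12.** *The top-1 version is not complete for any $n\ge3$ and any $\psi$. For $n=3$, the full version is complete if and only if $e^{\psi_1}+e^{\psi_3}\ne2e^{\psi_2}$.*

*Proof.* Put $\pi_i=e^{\psi_i}/\sum_le^{\psi_l}$. Up to a constant, the top-1 loss is $\log\sum_ie^{g_i}-\sum_i\pi_ig_i$, which is decomposable.

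For $n=3$, the full loss is an affine function of $g$ plus

$$\log\sum_ie^{g_i}+\sum_k\pi_k\log\sum_{i\ne k}e^{g_i}.$$

This gives $\gamma_1=-2(\pi_1+\pi_3-2\pi_2)\log\cosh\frac{a-b}2$. Apply Theorem 4(c). ∎

*Table 1. Completeness of surrogate losses.*

| Loss | Length | Complete |
|---|---|---|
| Likelihood | $n\ge3$ | always |
| Top-$k$ likelihood | $n\ge3$ | iff $k\ge2$ |
| Cosine, $\psi$ convex or concave | $n\ge3$ | iff $\psi$ is not affine |
| Cross entropy | $n=3$ | iff $e^{\psi}$ is not affine |
| Top-1 cross entropy | $n\ge3$ | never |
| Any pairwise loss | $n\ge3$ | never |

Completeness is a worst-case property. An incomplete loss can still do well on a particular class, such as linear scores.

## 5. ListMLE

We now show that neither the overhead nor the independence assumption can be removed from the guarantee for ListMLE.

### 5.1. The Overhead Is Optimal

**Theorem 13.** *Let $n=3$, let the noise be Gumbel, and let $\phi$ be the likelihood loss. There is $\varepsilon>0$ such that, for arbitrarily small $\tau$, some family of problems has both of the following properties.*

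- *$O(\log^2(1/\tau))$ rating queries at tolerance $\tau$ determine $s$.*
- *$\varepsilon$-learning by $\phi$-queries has cost $\exp(\Omega(\log^3(1/\tau)))$.*

The loss sees inner products of profiles, so we hide the key in a rotation that preserves them.

*Proof.*

*A space of profiles.* Let $r$ be large, and put $\lambda_i=1+i/r$ for $i\in[r]$. The score $\log\lambda_i$ gives the rating distribution function $F_i(t)=\exp(-\lambda_ie^{-t})$. Let $F$ be the average of the $F_i$. For $v\in\mathbb R^r$, put $h_v=\sum_iv_iF_i\circ F^{-1}$.

Substituting $u=F(t)$ and $q=e^{-t}$ gives $|du/dq|\ge e^{-2q}$. Hence

$$\int_0^1h_v^2\,du\ge v^{\mathsf T}Wv,\qquad W_{ij}=\frac1{\mu_i+\mu_j},\quad\mu_i=\lambda_i+1.$$

The formula for the inverse of a Cauchy matrix gives

$$(W^{-1})_{ii}=2\mu_i\prod_{j\ne i}\Big(\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\Big)^2\le6\Big(\frac{(6r)^{r-1}}{(i-1)!\,(r-i)!}\Big)^2=2^{O(r)}.$$

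Bounding the norm of $W^{-1}$ by its trace, we get $|v|^2\le2^{O(r)}\int h_v^2\,du$.

The three conditions

$$\sum_iv_i=0,\qquad\int h_v\,du=0,\qquad\int u\,h_v\,du=0\tag{5}$$

leave a space of dimension at least $m=r-3$. Choose $v^1,\dots,v^m$ in it whose functions $h_{v^k}$ are orthonormal in $L^2(du)$. For an orthogonal matrix $Q$, put $v^{Q,j}=\sum_kQ_{jk}v^k$ and $h_j=h_{v^{Q,j}}$. There is $\delta\in[2^{-O(r)},1]$ such that $\delta|v^{Q,j}|_1\le1/r$ for all $Q$ and $j$.

*Many rotations.* Consider the skew-symmetric $m\times m$ matrices $S$ whose entries above the diagonal lie in $2^{-r}\mathbb Z\cap[0,1/(4m)]$. There are $2^{\Theta(r^3)}$ of them, each of operator norm at most $1/4$. The matrices $Q=2(I+S)^{-1}-I$ are orthogonal, and

$$S-S'=\tfrac12(I+S)(Q'-Q)(I+S').$$

So any two of the $Q$ differ by at least $2^{-r}/m$ in some entry. Assign distinct matrices $Q$ to the nonzero keys in $\mathbb F_2^d$, with $d=\Theta(r^3)$.

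*The family.* An object is a uniform tuple $(j,\kappa,A_1,\dots,A_{2d})$, with $j\in[m]$ and $\kappa=\pm1$. Its hidden bits select the score $\log\lambda_i$ with probability $1/r+\kappa\delta v^{Q,j}_i$, up to a rounding error of $O(r4^{-d})$ in total variation. We first ignore this error.

The rating then has distribution function $F$. Given $(j,\kappa)$, its quantile has distribution function $u+\kappa\delta h_j(u)$. The rating query

$$\kappa\,\mathbf 1\{j(x)=j\}\int_{F(U)}^1h_{v^k}(u)\,du$$

is bounded by $1$. Integration by parts shows that its mean is $\delta Q_{jk}/m$. Thus $m^2$ queries at tolerance $\tau=\delta2^{-r}/(4m^2)=2^{-\Theta(r)}$ identify $Q$, and hence $s$. The rounding error is $o(\tau)$ and does not affect this.

*The lower bound.* Consider the masked law. By (5) and integration by parts, an object is first with probability $1/3$ and last with probability $1/3$, whatever its $(j,\kappa)$. Averaged over the third object, two given objects take the last two positions with probability

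$$\int_0^1(u+\kappa\delta h_j)(u+\kappa'\delta h_{j'})\,du=\tfrac13+\kappa\kappa'\delta^2\,\mathbf 1\{j=j'\}.$$

None of these probabilities depends on $Q$. They determine the masked mean of the loss

$$\log(e^{g_1}+e^{g_2}+e^{g_3})+\log(e^{g_2}+e^{g_3})-g_1-g_2.$$

With rounding, condition 1 of Lemma 9 therefore holds at every tolerance of at least $2^{-d}$. A single query at a smaller tolerance already costs $4^d$.

Given $(j,\kappa)$, the score index is within $O(1/r)$ of uniform in total variation. So the masked Bayes accuracy is $1/6+O(1/r)$. The true Bayes accuracy tends to its value for independent $\lambda$ uniform on $[1,2]$, which exceeds $1/6$. Condition 2 holds with a constant $\varepsilon$, and Lemma 9 gives cost $\Omega(2^d)=\exp(\Omega(\log^3(1/\tau)))$. ∎

### 5.2. Lists That Share a Context

In retrieval, the documents of a list belong to one search request. We model this by drawing an observed *context* for each list. The objects are independent given the context, and their scores may depend on it.

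**Theorem 14.** *Fix $k\ge2$ and Gumbel noise. There are $\varepsilon>0$ and, for each $d$, a family of problems with $O(d)$-bit contexts and scores in $[-\log2,\log2]$, such that:*

- *$\varepsilon$-learning by arbitrary statistical queries on ranked lists of length $k$ has cost $\Omega(2^d)$;*
- *one gradient of the likelihood loss on lists of length $k+1$, for a linear scoring function with $d$ parameters and at tolerance $\Omega(1/d)$, determines $s$.*

*Proof.* Mark each object independently with probability $1/2$. Marked objects have score $\log\lambda$ and the others have score $0$. Given the marks, each permutation probability on $k$ objects is a rational function of $\lambda$ with rational coefficients. Its poles lie in $[-(k-1),0]$.

Let $\Gamma(\lambda)$ be the expected derivative at $\beta=0$ of the likelihood loss on $k+1$ objects, for the scoring function $\beta\mathbf 1\{\text{marked}\}$. This is also a rational function with rational coefficients. Only lists with exactly one marked object can give it a pole at $-k$. For such a list, the expected derivative is

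$$-1+\frac1{k+1}+\sum_{l=0}^{k-1}\frac1{k-l}\prod_{i=k-l}^{k}\frac i{\lambda+i},$$

since the product is the probability that the first $l+1$ objects are unmarked. The residue at $-k$ is

$$\sum_{l=0}^{k-1}(-1)^l\binom kl=(-1)^{k+1}\ne0.$$

Thus, on the rationals in $[1/2,2]$, the function $\Gamma$ is outside the span of the constant function and the permutation probabilities on $k$ objects. By linear algebra over $\mathbb Q$, some finitely supported integer weighting of these rationals annihilates that span but not $\Gamma$.

The positive and negative parts of this weighting give two tables $\Lambda_0,\Lambda_1$ of values of $\lambda$, of equal length. The tables have equal averages of every permutation probability on $k$ objects, and different averages of $\Gamma$. Append the same entries to both, including $2$ and $1/2$, to make their length a power $2^\ell$.

A context is a uniform tuple $(j,A_1,\dots,A_\ell)$ with $j\in[d]$. Its hidden bits select $\lambda$ from $\Lambda_{\theta_j}$. The masked law on $k$ objects does not depend on $\theta$, which gives condition 1 of Lemma 9. If a list has both marked and unmarked objects, no permutation is a mode for both $\lambda=2$ and $\lambda=1/2$. This gives condition 2 with $\varepsilon$ depending only on $k$, and the lower bound follows.

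For the upper bound, use the scoring function $\beta_j\mathbf 1\{\text{marked}\}$, where $j$ is the index in the context. Coordinate $j$ of the expected gradient at zero is $1/d$ times the average of $\Gamma$ over $\Lambda_{\theta_j}$. It therefore reveals $\theta_j$. ∎

## 6. Conclusion

We have compared ranking losses by what can be learned through them in the statistical query model. For independent objects with bounded scores and Gumbel or Gaussian noise, the likelihood loss on three objects matches numerical ratings up to a quasi-polynomial factor, for every class of scores. Pairwise losses and top-1 ListNet can be exponentially weaker, and on three objects a single finite difference separates the two kinds of loss. With shared contexts, each further object in a list can bring an exponential gain.

Three questions remain. (1) For $n\ge4$ our condition is only sufficient, and a full classification is open. (2) We do not know the optimal overhead for other complete losses, or for ListMLE on longer lists. (3) It is open when gradient descent on a standard architecture attains the power that a complete loss makes available.

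## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NIPS*.

Abbe, E., Kamath, P., Malach, E., Sandon, C., & Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Calauzènes, C., Usunier, N., & Gallinari, P. (2012). On the (non-)existence of convex, calibrated surrogate losses for ranking. *NIPS*.

Cao, Z., Qin, T., Liu, T.-Y., Tsai, M.-F., & Li, H. (2007). Learning to rank: From pairwise approach to listwise approach. *ICML*.

Cherapanamjeri, Y., Daskalakis, C., Farina, G., & Mohammadpour, S. (2025). Learning correlated reward models: Statistical barriers and opportunities. arXiv:2510.15839.

Duchi, J., Mackey, L., & Jordan, M. (2010). On the consistency of ranking algorithms. *ICML*.

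Feldman, V. (2009). Robustness of evolvability. *COLT*.

Hajek, B., Oh, S., & Xu, J. (2014). Minimax-optimal inference from partial rankings. *NIPS*.

Hàn, H., Kiwi, M., & Pavez-Signé, M. (2020). Quasi-random words and limits of word sequences. arXiv:2003.03664.

Joshi, N., Misiakiewicz, T., & Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM, 45*.

Lan, Y., Zhu, Y., Guo, J., Niu, S., & Cheng, X. (2014). Position-aware ListMLE: A sequential learning process for ranking. *UAI*.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics, 22*.

Qin, T., Zhang, X.-D., Tsai, M.-F., Wang, D.-S., Liu, T.-Y., & Li, H. (2008). Query-level loss functions for information retrieval. *Information Processing and Management, 44*.

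Rabani, Y., Schulman, L., & Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.

Roth, A., & Roughgarden, T. (2010). Interactive privacy via the median mechanism. *STOC*.

Xia, F., Liu, T.-Y., & Li, H. (2009). Statistical consistency of top-k ranking. *NIPS*.

Xia, F., Liu, T.-Y., Wang, J., Zhang, W., & Li, H. (2008). Listwise approach to learning to rank - Theory and algorithm. *ICML*.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology, 15*.
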